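# A One-Weight Proof that Critic Learning Can Diverge under a Greedy Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairbank and Alonso showed that the main critic-learning algorithms of Reinforcement Learning and Adaptive Dynamic Programming can diverge when the policy is greedy on an approximate value function. They treated the value-gradient algorithms by an eigenvalue analysis and the temporal-difference algorithms by simulation. We give a shorter and fully analytical proof, using one problem whose critic is linear in the state and has a single weight $w$. The VGL($\lambda$) update is then a positive multiple of $w$, and the TD($\lambda$) and Sarsa($\lambda$) updates are positive multiples of $w^3$. Divergence follows for every $\lambda\in[0,1]$ and every learning rate, and also for HDP, DHP and GDHP. Under Gaussian exploration, the temporal-difference algorithms diverge with probability one.

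**Index Terms:** Reinforcement Learning, Adaptive Dynamic Programming, Value Iteration, Greedy Policy, Counterexample

## I. Introduction

Many algorithms in Reinforcement Learning (RL) and Adaptive Dynamic Programming (ADP) train an approximate value function, or critic, along trajectories that are greedy with respect to that same critic. Each weight update therefore moves the trajectory on which the next update is made. Convergence theorems for a fixed policy do not cover this feedback.

Fairbank and Alonso [1], developing an example of Fairbank [2, sec. 4.3], showed that the feedback can destabilise TD($\lambda$), Sarsa($\lambda$) and Value-Gradient Learning (VGL($\lambda$)) at both $\lambda=0$ and $\lambda=1$, as well as the ADP algorithms HDP, DHP and GDHP. Their critic is quadratic and has four weights. They reduce VGL($\lambda$) to a $2\times2$ matrix of rational functions. They then choose constants and a change of variables, separately for the two values of $\lambda$, to obtain unstable eigenvalues. Their TD results are experimental, and their conclusions for Sarsa, HDP and GDHP depend on those experiments. We know of no simpler earlier treatment of this set of algorithms.

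Other failures of greedy learning are known for finite problems. TD(1) can converge to a critic whose greedy policy is suboptimal [3], and alternating evaluation with greedy improvement can oscillate or settle on the worst policy [4]. Gordon [5] showed that the weights of trajectory-based linear Sarsa(0) nevertheless converge to a bounded region in the finite setting. These results do not address the value-gradient algorithms, which need continuous states.

In this paper we prove the following form of the result of [1].

**Theorem.** *There is a deterministic problem with linear dynamics and concave quadratic rewards, and a critic linear in one weight $w$, whose greedy trajectory is optimal exactly when $w=0$ and for which the following hold. Let $\lambda\in[0,1]$ and the learning rate $\alpha>0$ be arbitrary.*

1. *Under the greedy policy, VGL($\lambda$), TD($\lambda$), Sarsa($\lambda$), HDP, DHP and GDHP all give $|w|\to\infty$ from every non-zero initial weight.*
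2. *If independent zero-mean Gaussian noise of any variance $\sigma^2>0$ is added to the greedy actions, then TD($\lambda$), Sarsa($\lambda$) and HDP give $|w|\to\infty$ with probability one, from every initial weight. Their expected update points away from zero at every $w\neq0$.*
3. *Under the greedy policy, the weighted algorithm VGL$\Omega$(0) gives $|w|\to\infty$ from every non-zero initial weight, whereas VGL$\Omega$(1) gives $w\to0$ provided $\alpha<2/69$.*

The simplification comes from making the critic linear in the state. The greedy actions then do not depend on the state, so every policy derivative vanishes. Instability is obtained by making the first action cheaper than the second. From [1] we keep the three-step form of the problem, the idea of sharing weights between time steps, the actor, and the reduction of Sarsa to TD. Our critic also recalls the "$w$, $2w$" example of Tsitsiklis and Van Roy [6], although that example involves no choice of action and does not weight states by how often they are visited.

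The rest of this section fixes notation, and section II defines the algorithms. Section III presents the problem. Sections IV and V prove parts 1 and 2, and section VI concludes. Part 3 is proved in the Appendix.

### A. Problem Setting

We need only scalar states, actions and weights, and no discounting. An agent in state $x_t$ takes action $a_t$, receives reward $r_t=r(x_t,a_t)$ and moves to $x_{t+1}=f(x_t,a_t)$. Its aim is to maximise the total reward collected before termination. The time step is regarded as part of the state, so all functions may depend on $t$.

### B. Critic and Greedy Policy

The critic is a smooth function $\widetilde V(x,w)$, with gradient $\widetilde G=\partial\widetilde V/\partial x$. The greedy policy $\pi(x,w)$ selects the action that maximises

$$\widetilde Q(x,a,w)=r(x,a)+\widetilde V(f(x,a),w).\tag{1}$$

In an actor-critic architecture, a second approximator supplies the actions. Value iteration means that this actor is trained to maximise eq. 1 before each critic update.

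### C. Shorthand

A subscript $t$ denotes evaluation at step $t$ of the current trajectory, as in $\widetilde V_t=\widetilde V(x_t,w)$. The weight is updated once per trajectory, as in [1], and $w^{(n)}$ is its value after $n$ updates.

## II. The Learning Algorithms

We use the definitions of [1]. Sums run over the non-terminal time steps, and all critic values and targets are zero at a terminal state.

### A. TD($\lambda$)

The TD($\lambda$) update [7] is

$$\Delta w=\alpha\sum_t\Big(\frac{\partial\widetilde V}{\partial w}\Big)_t(R^\lambda_t-\widetilde V_t),\qquad R^\lambda_t=r_t+\lambda R^\lambda_{t+1}+(1-\lambda)\widetilde V_{t+1}.\tag{2}$$

### B. Sarsa($\lambda$)

The Sarsa($\lambda$) update [8] is

$$\Delta w=\alpha\sum_t\Big(\frac{\partial\widetilde Q}{\partial w}\Big)_t(Q^\lambda_t-\widetilde Q_t),\qquad Q^\lambda_t=r_t+\lambda Q^\lambda_{t+1}+(1-\lambda)\widetilde Q_{t+1}.\tag{3}$$

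It allows any approximator $\widetilde Q$. Following [1], we use the one in eq. 1.

### C. VGL($\lambda$)

The VGL($\lambda$) update [9] is

$$\Delta w=\alpha\sum_t\Big(\frac{\partial\widetilde G}{\partial w}\Big)_t\Omega_t\,(G'_t-\widetilde G_t),\tag{4}$$

with target

$$G'_t=\Big(\frac{Dr}{Dx}\Big)_t+\Big(\frac{Df}{Dx}\Big)_t\big(\lambda G'_{t+1}+(1-\lambda)\widetilde G_{t+1}\big),\tag{5}$$

where $\frac{D}{Dx}=\frac{\partial}{\partial x}+\frac{\partial\pi}{\partial x}\frac{\partial}{\partial a}$. Plain VGL($\lambda$) has $\Omega_t=1$. The variant VGL$\Omega$($\lambda$) has $\Omega_0=0$ and

$$\Omega_t=-\Big(\frac{\partial f}{\partial a}\Big)_{t-1}^{2}\Big(\frac{\partial^2\widetilde Q}{\partial a^2}\Big)_{t-1}^{-1}\quad\text{for }t>0.\tag{6}$$

### D. HDP, DHP and GDHP

Heuristic Dynamic Programming (HDP) updates its critic by TD(0), and Dual Heuristic Programming (DHP) by VGL(0). Globalized DHP (GDHP) combines these two updates with fixed non-negative coefficients, not both zero.

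## III. A Problem with One Weight

States and actions are real numbers. Every trajectory starts at $x_0=0$ and terminates at $t=3$. The transitions and rewards are

$$\begin{aligned}x_1&=x_0+a_0,&x_2&=x_1+a_1,&x_3&=x_2,\\ r_0&=-a_0^2/6,&r_1&=-a_1^2,&r_2&=-8x_2^2.\end{aligned}\tag{7}$$

The last action is irrelevant, and we set it to zero. The total reward is maximised exactly when $a_0=a_1=0$.

### A. The Critic

We take

$$\widetilde V_1=wx_1,\qquad\widetilde V_2=-2wx_2,\qquad\widetilde V_0=\widetilde V_3=0.\tag{8}$$

Hence $\widetilde G_1=w$ and $\widetilde G_2=-2w$, and only $t=1,2$ contribute to eqs. 2 and 4.

### B. The Greedy Trajectory

By eqs. 1, 7 and 8,

$$\widetilde Q_0=-a_0^2/6+w(x_0+a_0),\qquad\widetilde Q_1=-a_1^2-2w(x_1+a_1).\tag{9}$$

Maximising these two concave quadratics gives

$$a_0=3w,\quad a_1=-w,\qquad\text{and so}\qquad x_1=3w,\quad x_2=2w.\tag{10}$$

This trajectory is optimal exactly when $w=0$. Neither maximiser depends on the state, so $\partial\pi/\partial x=0$ and $D/Dx=\partial/\partial x$.

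### C. The Actor

An actor with two weights and outputs $a_0=z_0$, $a_1=z_1$ has $(z_0,z_1)=(3w,-w)$ once fully trained. It then agrees with the greedy policy at every state. All results below therefore hold for this actor-critic architecture under value iteration.

## IV. Divergence of VGL($\lambda$) and DHP

By eqs. 5, 7 and 10, the target gradients are

$$G'_2=-16x_2=-32w,\qquad G'_1=\lambda G'_2+(1-\lambda)\widetilde G_2=-(2+30\lambda)w.$$

The errors $G'_t-\widetilde G_t$ at $t=1,2$ are thus $-(3+30\lambda)w$ and $-30w$. The corresponding derivatives $\partial\widetilde G/\partial w$ are $1$ and $-2$, so eq. 4 becomes

$$\Delta w=\alpha\big(60\,\Omega_2-(3+30\lambda)\,\Omega_1\big)w.\tag{11}$$

With $\Omega_t=1$, this is

$$\boxed{\Delta w=\alpha(57-30\lambda)\,w.}\tag{12}$$

Every update multiplies $w$ by at least $1+27\alpha$. Hence VGL($\lambda$) diverges from every $w^{(0)}\ne0$, and so does DHP.

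To see the cause, take $w>0$. At $t=2$ the critic's slope is $-2w$, while the true slope is $-32w$. Learning tries to steepen the critic by increasing $w$. But $w$ also drives the cheap first action, which carries $x_2$ further from zero, to where the true slope is steeper still.

## V. Divergence of TD($\lambda$), Sarsa($\lambda$), HDP and GDHP

On the trajectory of eq. 10 we have $\widetilde V_1=3w^2$ and $\widetilde V_2=-4w^2$. The targets in eq. 2 are

$$R^\lambda_2=-32w^2,\qquad R^\lambda_1=-w^2+\lambda R^\lambda_2+(1-\lambda)\widetilde V_2=-(5+28\lambda)w^2.$$

The errors at $t=1,2$ are thus $-(8+28\lambda)w^2$ and $-28w^2$. The corresponding derivatives $\partial\widetilde V/\partial w$, taken with the state held fixed, are $x_1=3w$ and $-2x_2=-4w$. Therefore

$$\boxed{\Delta w=\alpha(88-84\lambda)\,w^3.}\tag{13}$$

Since $88-84\lambda\ge4$, the magnitude of $w$ never decreases, and every update multiplies it by at least $1+4\alpha(w^{(0)})^2$. Hence TD($\lambda$) and HDP diverge from every $w^{(0)}\neq0$.

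GDHP with coefficients $\beta_1,\beta_2$ has $\Delta w=\alpha(57\beta_1+88\beta_2w^2)w$, by eqs. 12 and 13. It diverges for the same reason.

### A. Sarsa($\lambda$)

For any actions, eq. 1 gives $\widetilde Q_t=r_t+\widetilde V_{t+1}$. We also have $Q^\lambda_t=r_t+R^\lambda_{t+1}$. This is clear for $t=2$, and follows for earlier $t$ by backward induction:

$$Q^\lambda_t=r_t+\lambda(r_{t+1}+R^\lambda_{t+2})+(1-\lambda)(r_{t+1}+\widetilde V_{t+2})=r_t+R^\lambda_{t+1}.$$

Term $t$ of eq. 3 therefore equals term $t+1$ of eq. 2. The critic vanishes at $t=0$ and $t=3$, so the two updates coincide, with or without exploration. This completes part 1 of the theorem.

### B. Gaussian Exploration

The experiments in [1] add noise to the greedy actions, so we now let $a_0=3w+\xi$ and $a_1=-w+\eta$. Here $\xi$ and $\eta$ are independent $N(0,\sigma^2)$ variables, drawn afresh for each trajectory. With $s=\xi+\eta$, the states are $x_1=3w+\xi$ and $x_2=2w+s$. The one-step errors $\delta_t=r_t+\widetilde V_{t+1}-\widetilde V_t$ are

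$$\delta_1=-(8w^2+3w\xi+\eta^2),\qquad\delta_2=-(28w^2+30ws+8s^2).$$

Eq. 2 reads $\Delta w/\alpha=x_1(\delta_1+\lambda\delta_2)-2x_2\delta_2$, that is,

$$\begin{aligned}\Delta w/\alpha={}&\big((4-3\lambda)w+2s-\lambda\xi\big)(28w^2+30ws+8s^2)\\&-(3w+\xi)(8w^2+3w\xi+\eta^2).\end{aligned}\tag{14}$$

Terms of odd degree in the noise have mean zero, while $\mathbb E[s^2]=2\sigma^2$ and $\mathbb E[\xi s]=\sigma^2$. Hence

$$\mathbb E[\Delta w\mid w]=\alpha(88-84\lambda)\,w^3+\alpha(178-78\lambda)\,\sigma^2w.\tag{15}$$

Both coefficients are positive. The expected update points away from the optimum at every $w\ne0$, however small $\alpha$ is, so the instability is not an effect of overshooting.

It remains to prove that the random sequence itself diverges, which we do by a standard escape argument. Put $\zeta=(\xi,\eta)$ and write $w+\Delta w=H(w,\zeta)$. By eq. 14, $H$ is a polynomial of total degree three. Its $w^3$ coefficient is $b=\alpha(88-84\lambda)>0$, and its $\xi^3$ coefficient is $8\alpha(2-\lambda)>0$.

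*A large weight doubles unless the noise is comparably large.* Let $C$ be the sum of the absolute values of all coefficients of $H$ other than that of $w^3$, and let $\varepsilon=\min(1,b/(2C))$. Suppose $|w|\ge1$ and $|\zeta|\le\varepsilon|w|$. Each cubic monomial other than $w^3$ then has magnitude at most $\varepsilon|w|^3$, and each monomial of lower degree has magnitude at most $w^2$. Thus $|H|\ge\frac b2|w|^3-Cw^2$, and there is an $M_0\geq1$ such that

$$|H(w,\zeta)|\ge2|w|\quad\text{whenever }|w|\ge M_0\text{ and }|\zeta|\le\varepsilon|w|.\tag{16}$$

*The weight eventually becomes large.* Fix any $M\ge M_0$. As a cubic in $\xi$, $H$ has a constant positive leading coefficient, and its other coefficients are bounded for $|w|\le M$ and $|\eta|\le1$. So there is an $L$ such that $H>M$ whenever $|w|\le M$, $|\eta|\le1$ and $\xi\ge L$. The event $\{\xi\ge L,\ |\eta|\le1\}$ has the same positive probability on each trajectory, independently, so almost surely it occurs. Hence the first iteration $\tau$ with $|w^{(\tau)}|>M$ is almost surely finite.

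*With high probability it then doubles forever.* Let $\zeta^{(n)}$ be the noise used to update $w^{(n)}$. The event $\{\tau=n\}$ depends only on earlier noise, so each $\zeta^{(\tau+j)}$ with $j\geq0$ has the same law as $\zeta$. Markov's inequality and a union bound give

$$\Pr\big(|\zeta^{(\tau+j)}|>\varepsilon2^jM\text{ for some }j\ge0\big)\le\sum_{j\ge0}\frac{\mathbb E|\zeta|}{\varepsilon2^jM}=\frac{2\,\mathbb E|\zeta|}{\varepsilon M}.$$

Outside this event, eq. 16 and induction give $|w^{(\tau+j)}|\ge2^jM$ for all $j$. The probability that $|w^{(n)}|$ fails to tend to infinity is therefore at most $2\,\mathbb E|\zeta|/(\varepsilon M)$. Since $M$ can be arbitrarily large, this probability is zero. This proves part 2.

## VI. Conclusions

The divergence result of [1] follows from two scalar identities, eqs. 12 and 13. One problem and one critic serve for all the algorithms, with no matrix analysis or simulation. The example also covers every intermediate $\lambda$ and every GDHP mixture. For TD(0) it gives an unbounded weight, where the experiment in [1] ends in a limit cycle. Because our example is a different one, we make no claim about the long-run behaviour of those particular experiments.

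Linearity of the critic is only a convenience. Suppose $cx^2$ is subtracted from the critic at $t=1,2$, making it strictly concave as in [1]. The greedy actions remain linear in $(x,w)$, so the VGL and TD updates remain homogeneous polynomials of degrees one and three, with coefficients continuous in $(c,\lambda)$. Our proofs use only the strict signs of finitely many coefficients, so divergence persists for all sufficiently small $c>0$.

## Appendix

Here we prove part 3. By eq. 9, $\partial^2\widetilde Q/\partial a^2$ equals $-1/3$ at $t=0$ and $-2$ at $t=1$. At both steps $\partial f/\partial a=1$. Eq. 6 gives $\Omega_1=3$ and $\Omega_2=1/2$, and eq. 11 becomes

$$\Delta w=\alpha(21-90\lambda)\,w.$$

### A. VGL$\Omega$(0) Diverges

For $\lambda=0$, each update multiplies $w$ by $1+21\alpha$. Hence $|w|\to\infty$ from every non-zero initial weight.

### B. VGL$\Omega$(1) Converges

For $\lambda=1$, each update multiplies $w$ by $1-69\alpha$. Hence $w\to0$ when $0<\alpha<2/69$. As a check, the total reward along eq. 10 is $-\frac{69}{2}w^2$, whose derivative is $-69w$. The update is thus gradient ascent on the total reward, in agreement with [9].
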